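# The Batch Complexity of Learning Multi-Dimensional CDFs and Fixed-Price Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castiglioni, Lunghi and Marchesi showed that an $n$-dimensional cumulative distribution function (CDF) can be learned within $\epsilon$, on a grid of resolution $\epsilon$, from $\tilde O(\epsilon^{-3})$ adaptive one-bit queries. We ask how much adaptivity this takes. If the queries come in $r$ batches, the optimal exponent of $1/\epsilon$ is $(n/(r-1)^{r-1})^{1/r}$, up to an additive error of at most $4$. For every $c>3$, bringing the exponent down to $c$ takes $(1+o(1))\ln n/\ln\ln n$ batches, and the same holds for learning fixed prices in small markets. In every fixed dimension $n\ge2$, the rate $\tilde O(\epsilon^{-3})$ itself takes $\Theta(\log\log(1/\epsilon))$ batches.

## 1 Introduction

This paper studies how often a learner must look at its data in order to learn a multi-dimensional CDF efficiently from one-bit feedback.

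Let $\mathcal D$ be an unknown distribution on $[0,1]^n$ with CDF $F$. A query at $x$ returns $\mathbb I[X\le x]$ for a fresh sample $X\sim\mathcal D$. The task is to estimate $F$ within $\epsilon$ at every point of the grid of resolution $\epsilon$. For $n=1$, this amounts to learning a demand curve from posted prices, and $\tilde\Theta(\epsilon^{-3})$ queries are needed [KL03, PSTW23]. For larger $n$, it models a market in which a trade requires the consent of $n$ agents. Castiglioni, Lunghi and Marchesi [CLM26a] proved that $\tilde O(\epsilon^{-3})$ queries still suffice for every fixed $n$.

The two algorithms differ in one respect. In dimension one, all queries can be chosen in advance. The algorithm of [CLM26a] runs nested binary searches, and waits for feedback on the order of $n\log(1/\epsilon)$ times even when independent searches run in parallel. An intermediary who revises a price experiment once a week cares about this number. We therefore ask:

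> *How many batches of queries are needed to remove the dimension from the exponent?*

**Theorem** (informal version of Theorem 3.1). *With $r$ batches, the sample complexity is $(1/\epsilon)^{\alpha+O(1)}$, where $\alpha=(n/(r-1)^{r-1})^{1/r}$ and the $O(1)$ term is bounded by an absolute constant.*

Thus the exponent is $n+O(1)$ with one batch, $\sqrt n+O(1)$ with two, and $(n/4)^{1/3}+O(1)$ with three.

**Relation with Earlier Work.** The closest work is [CLM26a]. From it we take the model, the reduction from pricing to CDF learning, and the idea of assembling a CDF from a few boxes of large mass. Its sequels [CLM26b, CLM26c] concern regret in dimension two and do not restrict adaptivity. Lau and Scarlett [LS26] prove an adaptivity gap for one-dimensional mean estimation with interval queries. Black, Mazumdar, Saha and So [BMSS26] determine the $r$-batch complexity of learning box partitions from exact labels, where the tradeoff is that of binary search. Doubly logarithmic batch counts also arise in bandits [PRCS16]. To our knowledge, the tradeoff for multi-dimensional CDFs has not been considered before.

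### 1.1 Overview of the Results

**Removing the Curse of Dimensionality.** For every constant $c>3$, the least number of batches that allows exponent $c$ is $(1+o(1))\ln n/\ln\ln n$ (Theorem 3.2). To first order, exponent $3.01$ takes as many batches as exponent $100$. The lower bound holds even if queries return exact CDF values.

**Reaching the Optimal Rate.** For fixed $n\ge2$, the exponent is $3+2^{-\Theta(r)}$ as $r$ grows, so no constant number of batches attains exponent $3$. We obtain $\tilde O(\epsilon^{-3})$ queries with $O(\log n\cdot\log\log(1/\epsilon))$ batches, and the dependence on $\epsilon$ is optimal (Theorem 3.3). This improves both factors of the batch count of [CLM26a] exponentially.

**Fixed-Price Mechanisms.** All the upper bounds carry over to pricing with a Lipschitz objective. A separate lower bound shows that the threshold $\ln n/\ln\ln n$ is sharp there too (Theorem 7.1).

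### 1.2 Challenges and Techniques

It suffices to find the $\tilde O(1/\epsilon)$ dyadic boxes of mass at least about $\epsilon$, which we call heavy. With two batches, one can split the coordinates into $\sqrt n$ groups, find the heavy boxes of each group, and test all combinations. This is candidate generation as in frequent itemset mining [AS94]. Iterating it gives an exponent of about $n^{1/r}$, which is too large by a factor of order $r$.

**Sampling in Proportion to Predicted Mass.** All our upper bounds use one algorithm. It predicts the mass of each box from conditional probabilities measured earlier, and spends queries in proportion to the predictions.

**Adding Many Coordinates at Once.** A heavy box has only about $\log(1/\epsilon)$ bits of surprisal in total. After conditioning on its most surprising sides, we can therefore guess many other sides together. A batch that makes little progress uses up much of the total, and this gives the factor $1/r$. The conditioning is in the spirit of correlation rounding [BRS11], and the progress argument resembles Radzik's analysis of Newton's method [Rad92].

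**Merging Two Boxes.** Near exponent $3$, even testing all pairs of heavy intervals is too expensive. We instead pass through intermediate boxes, in $O(\log\log(1/\epsilon))$ levels of decreasing mass. A potential function shows that each level costs a constant number of batches on average. The effect is similar to pipelining in parallel merge sort [Col88].

**Hiding Layers.** The hard instances have layers that can only be uncovered in order, a familiar pattern in adaptivity lower bounds [KUW88, BS18]. Our layers are shifted Reed–Solomon codes, used for their limited independence [Jof74], or nested random permutations.

## 2 Preliminaries

### 2.1 Learning CDFs in Batches

Throughout, $\log$ has base two, $K\ge16$ is a power of two, and $\mathcal G_K=\{0,1/K,\dots,1\}^n$.

**Interaction Model.** An $r$-batch algorithm submits $r$ lists of queries. Each list may depend on internal randomness and on the answers to earlier lists. Every query uses an independent sample.

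**Learning Goal.** Let $N(n,r,K)$ be the least worst-case number of queries with which an $r$-batch algorithm can, for every $\mathcal D$ and with probability at least $2/3$, output $\widetilde P$ such that
$$|\widetilde P(x)-F(x)|\le 1/K\qquad\forall x\in\mathcal G_K. \tag{1}$$
The *exponent* is
$$e(n,r)=\limsup_{K\to\infty}\frac{\log N(n,r,K)}{\log K}.$$

We tie the accuracy $\epsilon=1/K$ to the resolution because this is the regime used for pricing. In this regime one batch is enough for $n=1$, so any need for adaptivity is caused by the dimension. If the one-dimensional marginals have densities at most $C$, rounding extends (1) to all of $[0,1]^n$ with error $(1+nC)/K$.

**Additional Notation.** Let $Y=\lceil KX\rceil$, coordinate-wise, viewed as a point of $\Omega=\{0,\dots,2K-1\}^n$. Then $F(y/K)=\mathbb P(Y\le y)$ for integer vectors $y$.

A *box* is a subset of $\Omega$ that is a product of dyadic intervals $\{i2^\ell,\dots,(i+1)2^\ell-1\}$. There are at most $(4K)^n$ boxes. They come in $S=(2+\log K)^n$ shapes, and the boxes of each shape partition $\Omega$. A nonempty intersection of boxes is a box.

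Put $\mu(R)=\mathbb P(Y\in R)$ and $\eta=1/(KS)$. A box is *heavy* if $\mu(R)\ge\eta$. For $A\subseteq[n]=\{1,\dots,n\}$, the box $R_A$ has the sides of $R$ in the coordinates of $A$ and full sides elsewhere.

The following standard facts are proved in Appendix A.

**Lemma 2.1.**

1. *Estimates of all box masses within $\eta$ yield a function $\widetilde P$ satisfying (1).*
2. *For $u\le1$, one can estimate $\mu(R)$ within $u$, with failure probability $\delta$, from $O(4^nu^{-2}\log(2/\delta))$ non-adaptive queries.*

### 2.2 Learning in Small Markets

As in [CLM26a], there are $n$ agents, each a seller or a buyer, with valuations drawn from an unknown joint distribution on $[0,1]^n$. A query posts prices $p\in[0,1]^n$ and reveals only whether trade occurs. Trade occurs if every seller's valuation is at most their price and every buyer's valuation is at least their price.

The utility of $p$ is $f(p)\,\mathbb P(\text{trade at }p)$, where $f:[0,1]^n\to[0,1]$ is known and $1$-Lipschitz in $\ell_1$. The goal is to output $\epsilon$-optimal prices with probability at least $2/3$. We write $e_{\mathsf P}(n,r)$ for the corresponding exponent of $1/\epsilon$, in the worst case over $f$ and the agents' roles.

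## 3 Main Results and Proof Plan

With the convention $0^0=1$, let
$$\alpha=\alpha(n,r)=\left(\frac{n}{(r-1)^{r-1}}\right)^{1/r}.$$

**Theorem 3.1.** *For all $n,r\ge1$,*
$$\alpha-2\le e(n,r)\le\alpha+4.$$

**Theorem 3.2.** *Fix $c>3$. As $n\to\infty$, the least $r$ with $e(n,r)\le c$ is $(1+o(1))\ln n/\ln\ln n$.*

**Theorem 3.3.** *Let $n\ge2$.*

1. *For every integer $0\le j\le\lceil\log\log K\rceil$, there is an algorithm with $2+25(j+2)\lceil\log n\rceil$ batches that achieves (1) with probability $1-\delta$, using*
$$K^{3+3/2^j}(\log K)^{O(n)}\log(2/\delta)\quad\text{queries.}$$
2. *There is an absolute constant $c_0>0$ such that, for all $r$ and $K$,*
$$N(n,r,K)\ge c_0\,r^{-2}K^{3+3/(4^r-1)}.$$

*In particular, for fixed $n$, $\Theta(\log\log K)$ batches are necessary and sufficient for $K^3\operatorname{polylog}K$ queries.*

Section 4 gives the algorithm and reduces its correctness to a deterministic condition on $\mu$. Section 5 verifies this condition in the three regimes above. Section 6 proves the lower bounds.

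## 4 Box Prediction and Probability Estimation

### 4.1 Predicting the Mass of a Box

Fix an integer $k\ge1$. Let $\mathcal C$ be a family of boxes containing $\Omega$, with positive values $\hat\mu$.

A *derivation* from $(\mathcal C,\hat\mu)$ starts at a box $R_0\in\mathcal C$ with weight $\hat\mu(R_0)$. It then makes $k$ moves, each of one of two kinds.

- **Guess.** Replace the current box $R$ by a box $R'\subseteq R$, and multiply the weight by $|R'|/|R|$.
- **Transfer.** Choose $U,V\in\mathcal C$ with $R\subseteq U$, $V\subseteq U$ and $R\cap V\ne\emptyset$. Replace $R$ by $R\cap V$, and multiply the weight by $\hat\mu(V)/\hat\mu(U)$.

A transfer predicts that $V$ is as likely inside $R$ as inside $U$. The guess $R'=R$ is allowed, so shorter derivations can be padded.

The *prediction* for $R$ is the largest weight of a derivation whose final box is contained in $R$. It is always positive.

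### 4.2 Estimation Procedure

**Algorithm 1: Predict and Measure.** The parameters are $r$, $k$, a budget $B\ge1$, and $\delta$.

1. Set $\mathcal C=\{\Omega\}$ and $\hat\mu(\Omega)=1$.
2. For $t=1,\dots,r$:
   - For every box $R$, compute its prediction $\hat w(R)$ from $(\mathcal C,\hat\mu)$ and put $u(R)=(3^{k+3}B\hat w(R))^{-1/2}$.
   - In one batch, measure every $R$ with $u(R)\le1$ to accuracy $u(R)$, with failure probability $\delta/(r(4K)^n)$. Call the result $v(R)$.
   - Add to $\mathcal C$ every measured $R\notin\mathcal C$ with $v(R)\ge2u(R)$, and set $\hat\mu(R)=v(R)$.
3. Estimate $\mu(R)$ by $v(R)$ if $u(R)\le\eta$ in the last batch, and by $0$ otherwise. Return the function $\widetilde P$ of Lemma 2.1.

We analyze the algorithm through a deterministic process. Let $\mathcal K_0=\{\Omega\}$. For $t\ge1$, let $w_t(R)$ be the prediction for $R$ from $(\mathcal K_{t-1},\mu)$, and put
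$$\mathcal K_t=\{R: B\,w_t(R)\,\mu(R)^2\ge1\}.$$
By induction, $w_t$ and $\mathcal K_t$ are nondecreasing in $t$. Each $\mathcal K_t$ is closed under passing to larger boxes. We say that $R$ is *resolved at time $t$* if $B\,w_t(R)\,\eta^2\ge1$.

**Lemma 4.1.** *Algorithm 1 can be run with $rB(\log K)^{O(nk)}\log(2r/\delta)$ queries. If every heavy box is resolved at time $r$, its output satisfies (1) with probability at least $1-\delta$.*

*Proof.* With probability at least $1-\delta$, all measurements meet their accuracy. We work on this event. The test $v\ge2u$ then ensures that $\frac23\mu\le\hat\mu\le2\mu$ on $\mathcal C$.

**Number of Queries.** The starting weights sum to at most $2S$. From any current box, the multipliers of all guesses sum to at most $S$. A transfer has at most $S$ choices of $U$, and for each of them the multipliers sum over $V$ to at most $3S$. Hence all derivations together weigh at most $2S(4S^2)^k$. A final box lies in at most $S$ boxes, so
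$$\sum_R\hat w(R)\le(4S^2)^{k+1}.$$
Therefore $\sum_Ru(R)^{-2}\le B(\log K)^{O(nk)}$ in each batch, and Lemma 2.1 gives the bound. Outside the good event, we halt before exceeding it.

**Accuracy.** Suppose that $\mathcal K_{t-1}\subseteq\mathcal C$ before batch $t$. Replacing $\mu$ by $\hat\mu$ shrinks each factor of a weight by at most $3$. Thus $\hat w\ge3^{-k-1}w_t$, and
$$u(R)\le\tfrac13\big(Bw_t(R)\big)^{-1/2}. \tag{2}$$
For $R\in\mathcal K_t$ this gives $u(R)\le\mu(R)/3$, so $v(R)\ge2u(R)$. Hence $\mathcal K_t\subseteq\mathcal C$ after batch $t$, and (2) holds in every batch.

In the last batch, (2) gives $u(R)\le\eta$ for every heavy box. So every box is either measured within $\eta$, or has mass below $\eta$ and is estimated by $0$. Lemma 2.1 applies. ∎

We will use three facts about a heavy box $R$. They also apply to the boxes $R_A$, which are heavy too.

- **(F1)** If $R$ is resolved at time $t$, then $R\in\mathcal K_t$.
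- **(F2)** If $R\in\mathcal K_t$ and $B\ge\eta^{-3}$, then $R$ is resolved at time $t+1$, because $w_{t+1}(R)\ge\mu(R)$.
- **(F3)** If $B\ge\eta^{-|A|-2}$, then $R_A$ is resolved at time $1$, because one guess from $\Omega$ has weight at least $(2K)^{-|A|}\ge\eta^{|A|}$.

**Remark 4.2.** If the joint density is at most $C$, then every heavy box has $w_1(R)\ge\eta/(2^nC)$. One batch with $B=2^nC\eta^{-3}$ then suffices. This is the classical sparse-grid effect [Smo63]. Adaptivity matters when the mass can concentrate on a small unknown set.

## 5 From Predictions to Batch Bounds

### 5.1 Adding Many Coordinates at Once

**Lemma 5.1.** *Let $k=n$. Let $d,s\ge1$ be integers and let $\kappa>0$, with*
$$d(\kappa s)^s\ge n\qquad\text{and}\qquad B\ge\eta^{-3-\kappa-1/d}.$$
*If $R$ is heavy and $R_A\in\mathcal K_{t_0}$ whenever $|A|\le d$, then $R$ is resolved at time $t_0+s$.*

*Proof.* If $d\ge n$, use (F2). Assume $d<n$.

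**A Greedy Order.** Define $H(A)\in[0,1]$ by $\mu(R_A)=\eta^{H(A)}$. For the analysis only, relabel the coordinates greedily so that
$$g_i:=H([i])-H([i-1])=\max_{j\ge i}\big(H([i-1]\cup\{j\})-H([i-1])\big).$$
Then $g_i\ge0$ and $\sum_ig_i\le1$. Put $D_0=d$ and, while $D_t<n$, define
$$\theta_t=\min_{i\le D_t}g_i\le\frac1d,\qquad D_{t+1}=\min\{n,\;D_t+\lceil\kappa/\theta_t\rceil\}.$$
If $\theta_t=0$, take $D_{t+1}=n$.

**Progress in One Batch.** We show by induction that
$$R_{[D_t-1]\cup\{j\}}\in\mathcal K_{t_0+t}\qquad\forall j\ge D_t, \tag{3}$$
and that for $t\ge1$ these boxes are resolved at time $t_0+t$. For $t=0$, (3) is the hypothesis.

Assume (3) with $D_t<n$, and choose $i\le D_t$ with $g_i=\theta_t$. Let $U=R_{[i-1]}$, and let $V_j=R_{[i-1]\cup\{j\}}$ for $j>D_t$. These boxes contain boxes from (3), so they lie in $\mathcal K_{t_0+t}$. The greedy order gives $\mu(V_j)/\mu(U)\ge\eta^{\theta_t}$.

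For $j\ge D_{t+1}$, the set $[D_{t+1}-1]\cup\{j\}$ consists of $[D_t]$ and $D_{t+1}-D_t$ further indices. Start at $R_{[D_t]}$, and add each further index $j'$ by the transfer $(U,V_{j'})$. The weight is at least
$$\eta^{1+\theta_t(D_{t+1}-D_t)}\ge\eta^{1+\kappa+1/d}.$$
So the resulting box is resolved at time $t_0+t+1$, and (F1) completes the induction.

**Number of Batches.** It remains to show that $D_t=n$ for some $t\le s$. Suppose not, and put $\Delta_0=d$ and $\Delta_t=D_t-D_{t-1}$. Then $\Delta_{t+1}\theta_t\ge\kappa$ for $t<s$. Since $\theta_t\le g_i$ for every $i\le D_t$,
$$\sum_{t<s}\Delta_t\theta_t\le\sum_ig_i\le1.$$
By the AM–GM inequality,
$$d\kappa^s\le\Delta_0\prod_{t<s}(\Delta_{t+1}\theta_t)=\Delta_s\prod_{t<s}(\Delta_t\theta_t)\le\Delta_s\,s^{-s}.$$
Thus $\Delta_s\ge d(\kappa s)^s\ge n$, a contradiction. ∎

### 5.2 Merging Two Boxes

**Lemma 5.2.** *Let $j\ge0$ be an integer and $B\ge8\eta^{-3-3/2^j}$. Let $R$ be heavy and let $A,A'$ be disjoint. If $R_A,R_{A'}\in\mathcal K_{t_0}$, then $R_{A\cup A'}\in\mathcal K_{t_0+25(j+2)}$.*

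*Proof.* Choose chains of boxes
$$\Omega=P_0\supset\dots\supset P_m=R_A,\qquad \Omega=P'_0\supset\dots\supset P'_{m'}=R_{A'},$$
in which each box is obtained by halving one side of the previous one. Put $R(a,b)=P_a\cap P'_b$, and call $a$ the *column* and $b$ the *row*.

Let $T(a,b)$ be the least $t\ge0$, possibly infinite, with $R(a,b)\in\mathcal K_{t_0+t}$. It is nondecreasing in both arguments and vanishes on row $0$ and column $0$. Let
$$\gamma=1+2^{-j}\log(1/\eta),\qquad \sigma(a,b)=\gamma+\log\big(\mu(R(a,b))/\eta\big).$$
The function $\sigma$ is nonincreasing in both arguments, with values in $[\gamma,(2^j+1)\gamma]$. Moreover, $B\,\mu(R(a,b))^3\ge2^{3\sigma(a,b)}$.

Intervals below are intervals of columns. The *drop* on a segment $[c,a]\times\{b\}$ is $\sigma(c,b)-\sigma(a,b)$. We use two rules.

- **Step.** Increasing one argument by $1$ increases $T$ by at most $1$. Indeed, one guess gives the new box a weight of at least half its mass, and $\sigma\ge1$.
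- **Jump.** Let $c\le a$ and $\beta\le b$. If the drop on $[c,a]\times\{\beta\}$ is at most $2\sigma(a,b)$, then
$$T(a,b)\le1+\max\{T(c,b),T(a,\beta)\}.$$
Indeed, start at $R(c,b)$ and transfer with $U=R(c,\beta)$ and $V=R(a,\beta)$. This ends at $R(a,b)$ with weight at least $\mu(R(a,b))\,2^{-2\sigma(a,b)}$.

**The Potential.** For $0\le\ell\le j+2$, put $s_\ell=2^{j+2-\ell}\gamma$. Let $L_\ell$ consist of row $0$ and all points with $\sigma\ge s_\ell$. These sets are nested and downward closed. The set $L_0$ is row $0$, and $L_{j+2}$ contains every point.

An interval $J$ is *$\ell$-flat* if, for some row $\beta$, the segment $J\times\{\beta\}$ lies in $L_\ell$ and has drop at most $s_\ell$. Singletons are always flat. Define the *cost*
$$W_\ell(J)=\max\{2^{T(a,b)/6}:a\in J,\ (a,b)\in L_\ell\}.$$
Let $\Phi_\ell$ be the least total cost of a partition of the columns into $\ell$-flat intervals. Then $\Phi_0=1$. We will prove
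$$\Phi_{\ell+1}\le2^{25/6}\,\Phi_\ell. \tag{4}$$
This implies the lemma, since $2^{T(m,m')/6}\le\Phi_{j+2}$.

Fix $\ell$ with $\Phi_\ell$ finite, and an optimal partition. Call its members *blocks*. For an interval $I$, let $W(I)$ be the total cost of the blocks that meet $I$. Call $L_{\ell+1}\setminus L_\ell$ the *band*. On the band, $s_\ell/2\le\sigma<s_\ell$. For a column $c$ that meets the band, let $h(c)\ge1$ be its lowest row outside $L_\ell$.

**Crossing the Band.** Suppose that $[c,a]\times\{b\}$ lies in the band for some $b$. Then so does $[c,a]\times\{h(c)\}$. We claim that
$$T(a,h(c))\le6\log W([c,a])+6. \tag{5}$$

We use induction on $a-c$. Put $\tau=6\log W([c,a])$. Among the blocks meeting $[c,a]$, choose a weighted median $J$, so that those on either side of $J$ cost at most $W([c,a])/2$. This splits $[c,a]$ into at most three nonempty pieces: left of $J$, inside $J$, and right of $J$.

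Each piece $[c',a']$ has a row $\beta\le h(c)$ such that $T(a',\beta)\le\tau$ and the drop on $[c',a']\times\{\beta\}$ is at most $s_\ell$:

- For an outer piece, take $\beta=h(c')\le h(c)$. The segment lies in the band, and induction gives $T(a',\beta)\le6\log(W([c,a])/2)+6=\tau$.
- For the middle piece, take the row witnessing that $J$ is flat. Then $\beta<h(c)$, because $(c',\beta)\in L_\ell$ and $(c',h(c))\notin L_\ell$. Also $T(a',\beta)\le6\log W_\ell(J)\le\tau$.

The point $(c,h(c)-1)$ is in $L_\ell$, so its value of $T$ is at most $\tau$. From there, traverse row $h(c)$ from left to right, entering each piece by a step and crossing it by a jump. The jumps are valid because $s_\ell\le2\sigma$ on the band. At most six rules are applied, which proves (5).

**Bounding One Column.** For a column $a$, let $b(a)$ be its highest row in $L_{\ell+1}$. Let $\lambda(a)$ be the least $c\le a$ with $(c,b(a))\notin L_\ell$, or $\lambda(a)=a$ if there is none.

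Since $b(\cdot)$ is nonincreasing and $L_\ell$ is downward closed, $\lambda$ is nondecreasing. The interval $[\lambda(a),a]$ is $(\ell+1)$-flat, because it is a singleton or its segment in row $b(a)$ lies in the band. We claim that
$$W_{\ell+1}(\{a\})\le2^{7/6}\,W([\lambda(a)-1,a]), \tag{6}$$
where column $-1$ is ignored.

This is clear if $(a,b(a))\in L_\ell$. Otherwise put $c=\lambda(a)$ and $\tau=6\log W([c-1,a])$. Either $c=0$ or $(c-1,b(a))\in L_\ell$, so $T(c,b(a))\le\tau+1$. By (5), $T(a,h(c))\le\tau+6$. A jump with $\beta=h(c)$ gives $T(a,b(a))\le\tau+7$, which is (6).

**Building the Next Partition.** Partition the columns from right to left into intervals $I_1,I_2,\dots$, each of the form $[\lambda(a),a]$ with $a$ the largest column not yet covered. Put $\bar I_i=I_i\cup I_{i+1}\cup I_{i+2}$, omitting intervals that do not exist. By monotonicity of $\lambda$, we have $[\lambda(a)-1,a]\subseteq\bar I_i$ for all $a\in I_i$. So (6) gives
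$$W_{\ell+1}(I_i)\le2^{7/6}\,W(\bar I_i).$$

Keep each $I_i$ for which $\bar I_i$ is not contained in a block. A block that meets such an $\bar I_i$ has an endpoint in it, so each block meets at most six of them. The kept intervals therefore cost at most $6\cdot2^{7/6}\Phi_\ell$.

For each block $J$, the intervals $I_i$ with $\bar I_i\subseteq J$ are consecutive. Their union is a subinterval of $J$. Using the row witnessing that $J$ is flat, split this union into at most two intervals with drop at most $s_\ell/2$. These are $(\ell+1)$-flat, and each costs at most $2^{7/6}W_\ell(J)$.

The resulting partition costs at most $8\cdot2^{7/6}\Phi_\ell=2^{25/6}\Phi_\ell$. This proves (4). ∎

Under the budget of Lemma 5.2, (F3) and (F1) put every $R_{\{i\}}$ in $\mathcal K_1$. Merging along a balanced binary tree gives, for heavy $R$ and nonempty $A$,
$$R_A\in\mathcal K_t\qquad\text{for }t=1+25(j+2)\lceil\log|A|\rceil. \tag{7}$$

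### 5.3 Proofs of the Upper Bounds

In each case we resolve all heavy boxes and apply Lemma 4.1. For fixed $n$, we have $1/\eta=K^{1+o(1)}$.

**Theorem 3.1.** Take $k=n$ and $B=\eta^{-\alpha-4}$. By (F3), every $R_A$ with $|A|\le\lceil\alpha\rceil$ is resolved at time $1$. This settles $r=1$. For $r\ge2$, apply Lemma 5.1 with $t_0=1$, $d=\lceil\alpha\rceil$, $\kappa=\alpha$ and $s=r-1$. Its hypothesis holds because $d(\kappa s)^s\ge\alpha^r(r-1)^{r-1}=n$.

**Theorem 3.2.** Fix $d=2^j$ with $3+3/d\le c$. Take $k=n$ and $B=8\eta^{-3-3/d}$. By (7), every $R_A$ with $|A|\le d$ lies in $\mathcal K_{t_0}$, where $t_0=1+25j(j+2)$ depends only on $c$. Apply Lemma 5.1 with $\kappa=1/d$ and the least $s\ge1$ such that $(s/d)^s\ge n$. The number of batches is $t_0+s=(1+o(1))\ln n/\ln\ln n$.

**Theorem 3.3, part 1.** Take $k=1$ and $B=8\eta^{-3-3/2^j}\le8S^6K^{3+3/2^j}$. Apply (7) with $A=[n]$, and then (F2). For $j=\lceil\log\log K\rceil$, the factor $K^{3/2^j}$ is at most $8$. ∎

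## 6 Lower Bounds

### 6.1 Layered Codes

We show that it is hard even to find one atom of the distribution. We allow queries that return exact CDF values, from which one-bit answers can be simulated.

**Lemma 6.1.** *Let $n\ge2$, let $0\le d_0\le\dots\le d_r=n-1$ be integers, and let $\beta_0,\dots,\beta_{r-1}>0$ satisfy $\sum_{t<r}\beta_td_t\le1$. Put*
$$\omega=\min_{t<r}\beta_t(d_{t+1}+1-d_t).$$
*For all large $M$, there are an integer $Q\le2M^{\sum_t\beta_t}$ and a random distribution on $\{0,\dots,Q-1\}^n$ with the following properties.*

1. *It is uniform on at most $2^{n-1}M$ atoms.*
2. *If $d_0\ge1$, its one-dimensional marginals are uniform.*
3. *An $r$-batch algorithm that outputs an atom with probability at least $2/3$ needs at least $M^\omega/(6\cdot4^n)$ exact queries.*

*Proof.* **Construction.** For $t<r$, let $q_t$ be the power of two in $(M^{\beta_t}/2,M^{\beta_t}]$. For large $M$ we have $q_t\ge n$. Let $C_t\subseteq\mathbb F_{q_t}^n$ consist of the evaluations, at $n$ distinct points, of the polynomials of degree less than $d_t$. If $d_t=0$, then $C_t=\{0\}$. Let $q_r=2$, and let $C_r$ be the binary even-weight code. Each $C_t$ has $q_t^{d_t}$ elements, and any $d_t$ coordinates of a uniform codeword are independent and uniform.

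The instance is given by independent uniform shifts $\xi_t\in\mathbb F_{q_t}^n$, for $0\le t\le r$. To sample from it, draw $Z^t$ uniformly from $\xi_t+C_t$, independently over $t$. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. Let $Z_i$ be the integer with mixed-radix digits $Z_i^0,\dots,Z_i^r$, most significant first. With $Q=\prod_tq_t$, properties 1 and 2 hold.

**Which Queries See Deeper Layers.** We may assume that each query $z$ lies in $\{0,\dots,Q-1\}^n$. Write its digit vectors as $z^0,\dots,z^r$. For $t<r$, call $z$ *$t$-lucky* if $z^t$ agrees with some element of $\xi_t+C_t$ in more than $d_{t+1}$ coordinates. For a fixed $z$, a union bound gives
$$\mathbb P_{\xi_t}(z\text{ is }t\text{-lucky})\le\binom n{d_{t+1}+1}q_t^{\,d_t-d_{t+1}-1}\le4^nM^{-\omega}. \tag{8}$$

Let $F_t$ be the CDF obtained by replacing $Z^{t+1},\dots,Z^r$ with independent uniform vectors. It depends only on $\xi_0,\dots,\xi_t$. We claim that $F(z)=F_t(z)$ unless $z$ is $t$-lucky.

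Condition on $Z^0,\dots,Z^t$. The comparison $Z_i\le z_i$ is already decided unless $Z_i$ and $z_i$ agree in all these digits. If $z$ is not $t$-lucky, at most $d_{t+1}$ coordinates are undecided. On them, all later digits are independent and uniform, because $d_{t'}\ge d_{t+1}$ for $t'>t$. This proves the claim.

**A Hybrid Run.** Consider an algorithm with $N$ queries. In the hybrid run, answer batch $t+1$ using $F_t$, for $t=0,\dots,r-1$. The queries of batch $t+1$ are then independent of $\xi_t$. By (8), with probability at least $1-N4^nM^{-\omega}$, there is no $t$ for which batch $t+1$ contains a $t$-lucky query. On this event, the hybrid and real runs coincide.

The hybrid output is independent of $\xi_r$, so it is an atom with probability at most $1/2$. Hence $2/3\le1/2+N4^nM^{-\omega}$. ∎

**Lower Bound in Theorem 3.1.** We may assume $\alpha\ge2$, and so $n\ge2$. Set $d_0=0$ and $d_r=n-1$. If $r=1$, take $\beta_0=1$, which gives $\omega=n$.

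If $r\ge2$, take
$$d_1=\lfloor\alpha\rfloor,\qquad d_{t+1}=\lfloor(r-1)\alpha d_t\rfloor\quad(1\le t\le r-2),$$
$$\beta_0=1-\frac1{d_1},\qquad\beta_t=\frac1{(r-1)d_t}\quad(1\le t\le r-1).$$
Since $d_{r-1}\le\alpha^{r-1}(r-1)^{r-2}$, we have $n\ge(r-1)\alpha d_{r-1}$. So the $d_t$ are nondecreasing, and $d_{t+1}+1\ge(r-1)\alpha d_t$ for all $1\le t<r$. It follows that
$$\beta_0(d_1+1)=d_1-\frac1{d_1}\ge\alpha-2,\qquad \beta_t(d_{t+1}+1-d_t)\ge\alpha-1\quad(t\ge1).$$
In both cases, $\omega\ge\alpha-2$, $\sum_t\beta_td_t\le1$ and $\sum_t\beta_t\le1$.

Apply Lemma 6.1 with $M=K/4^{n+1}$. Then $Q\le K$, so $X=Z/K$ is supported on $\mathcal G_K$. Its atoms have mass at least $2^{n+3}/K$. By inclusion–exclusion, a function satisfying (1) determines each point mass within $2^n/K$. The point of largest estimated mass is therefore an atom. Thus $N(n,r,K)=\Omega_{n,r}(K^{\alpha-2})$. ∎

**Lower Bound in Theorem 3.2.** If $e(n,r)\le c$, then $\alpha\le c+2$, so $n\le((c+2)r)^r$. This forces $r\ge(1-o(1))\ln n/\ln\ln n$. ∎

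### 6.2 Nested Permutations

We now prove part 2 of Theorem 3.3. It is enough to treat $n=2$, since further coordinates can be set to zero.

**Parameters.** Put
$$g=\left\lfloor\frac{3\log(K/16)}{4^r-1}\right\rfloor,\qquad\Gamma=2^g\ge\frac{K^{3/(4^r-1)}}{32}.$$
Let $q_t=\Gamma^{4^{r-t}}$ for $2\le t\le r$, and choose $q_1$ so that $q_1\cdots q_r=K/16$. Since $\sum_{t=1}^r4^{r-t}=(4^r-1)/3$, the number $q_1$ is a power of two and at least $\Gamma^{4^{r-1}}$.

Put $q_{r+1}=2$ and $\rho_t=1/(q_1\cdots q_t)$. For $1\le t\le r$, we have $\rho_t=\rho_r\Gamma^{(4^{r-t}-1)/3}$, and therefore
$$\rho_t^3/q_t\le\rho_r^3/\Gamma,\qquad\rho_r=16/K. \tag{9}$$

**Construction.** The cell of level $0$ is $[0,1)^2$. For $t=1,\dots,r+1$, divide each cell of level $t-1$ into a $q_t\times q_t$ array of half-open squares. An independent uniform permutation selects one square in each row and column. The selected squares are the cells of level $t$.

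Let $\nu$ be uniform on the cells of level $r+1$. A cell of level $t$ has side and mass $\rho_t$, and the restriction of $\nu$ to it has uniform marginals. The instance is
$$\mathcal D=\tfrac13\big(\nu+\delta_{(0,0)}+\delta_{(1,1)}\big).$$

**Choosing a Lightly Queried Path.** Consider a correct algorithm with $N$ queries. For $x_0\in[0,1)$, let $\Sigma_t$ be the dyadic vertical strip of width $\rho_t$ whose base contains $x_0$. It contains exactly one cell $C_t$ of level $t$.

If $x_0$ is uniform and independent of the run, the expected number of queries in $\Sigma_t$ is at most $N\rho_t$. By Markov's inequality, the probability that some batch $t$ has more than $12rN\rho_t$ queries in $\Sigma_t$ is at most $1/12$. Fix an $x_0$ for which this probability, over the instance and the run, is at most $1/12$.

Modify the algorithm to stop and output zero rather than submit such a batch. The center of $C_r$ is a grid point. So the modified algorithm estimates $F$ there within $1/K$ with probability at least $7/12$.

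**A Hybrid Run.** Obtain $\mathcal D_t$ by spreading the $\nu$-mass of $C_t$ uniformly over $C_t$. In the hybrid run, answer batch $t$ using $\mathcal D_t$.

The hybrid output and the position of $C_r$ are independent of the permutation inside $C_r$. The two choices of that permutation give values of $F$ at the center that differ by $\rho_r/6>2/K$. Hence the hybrid run succeeds with probability at most $1/2$.

By Pinsker's inequality, the divergence in nats between the two joint laws of instance and run satisfies
$$\mathrm{KL}(\text{hybrid}\,\|\,\text{real})\ge2(1/12)^2=1/72.$$

**Bounding the Divergence.** The CDFs of $\mathcal D$ and $\mathcal D_t$ agree outside $C_t$, because the marginals inside $C_t$ are unchanged. Inside $C_t$, both lie in $[1/3,2/3]$ and differ by at most $\rho_t/3$. The bound $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$ shows that each query of batch $t$ in $C_t$ contributes at most $\rho_t^2/2$.

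In the hybrid run, the queries of batch $t$ and the position of $C_{t-1}$ are independent of the permutation inside $C_{t-1}$. So each of these queries in $\Sigma_t$ lands in $C_t$ with probability at most $1/q_t$. The chain rule and (9) give
$$\frac1{72}\le\sum_{t=1}^r\frac{12rN\rho_t}{q_t}\cdot\frac{\rho_t^2}2\le\frac{6r^2N}{\Gamma}\left(\frac{16}K\right)^3.$$
This is the claimed bound on $N$.

Finally, suppose that $N\le K^3\operatorname{polylog}K$ and $r\le\log K$. The bound gives $4^{-r}\log K=O(\log\log K)$, so $r\ge(\frac12-o(1))\log\log K$. This completes the proof of Theorem 3.3. ∎

## 7 Learning in Small Markets

Finding good prices could be easier than learning the whole CDF. For Lipschitz objectives, it needs asymptotically as many batches to remove the dimension from the exponent.

**Theorem 7.1.** *For all $n,r\ge1$,*
$$\frac{\lfloor n/2\rfloor^{1/r}}r-1\le e_{\mathsf P}(n,r)\le e(n,r)\le\frac{2n^{1/r}}r+4.$$
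*Theorem 3.2 also holds for $e_{\mathsf P}$. For fixed $n$, $\epsilon$-optimal prices can be learned from $\tilde O(\epsilon^{-3})$ queries in $O(\log\log(1/\epsilon))$ batches.*

*Proof.* **Upper Bounds.** We use the reduction of [CLM26a]. Reflecting the buyers' coordinates turns the trade probability into a CDF. Learn it with the least admissible $K\ge(n+2)/\epsilon$, and maximize the estimated utility over the grid.

Rounding sellers' prices up and buyers' prices down does not decrease the trade probability, and changes $f$ by at most $n/K$. Estimation loses at most $2/K$ more. So all our upper bounds transfer. The inequality $\alpha\le2n^{1/r}/r$ follows from $r^r\le2^r(r-1)^{r-1}$.

**Lower Bound.** Put $n'=\lfloor n/2\rfloor$ and $a=(n')^{1/r}/r$. We may assume $a>1$, so that $n'\ge2$ and $ra\ge2$. Apply Lemma 6.1 in dimension $n'$, with $M=4^{-n}/\epsilon$ and
$$d_0=1,\qquad d_{t+1}=\lfloor rad_t\rfloor\ \ (0\le t\le r-2),\qquad d_r=n'-1,\qquad\beta_t=\frac1{rd_t}.$$
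Since $d_{r-1}\le(ra)^{r-1}$, the $d_t$ are nondecreasing and $d_{t+1}+1\ge rad_t$ for all $t<r$. Thus $\omega\ge a-1$. The vector $Z$ has uniform marginals, and each atom has mass greater than $3\epsilon$.

Take $n'$ seller–buyer pairs. If $n$ is odd, add a seller whose valuation is always $0$. With probability $2/3$, all sellers have valuation $0$ and all buyers have valuation $1$. Otherwise, both members of pair $i$ have valuation $Z_i/Q$. Write $p_i^s,p_i^b$ for the prices of pair $i$, and let
$$f(p)=1-\Delta(p),\qquad\Delta(p)=\max_i\,(p_i^s-p_i^b)_+.$$
This objective is $1$-Lipschitz. The utility is
$$(1-\Delta)\left(\tfrac23+\tfrac13\,\mathbb P\big(p_i^b\le Z_i/Q\le p_i^s\ \ \forall i\big)\right).$$
Posting $p^s=p^b=z/Q$ for an atom $z$ earns more than $2/3+\epsilon$. So $\epsilon$-optimal prices earn more than $2/3$.

Suppose that some interval $[p_i^b,p_i^s]$ contains $m\ge2$ multiples of $1/Q$. Then $\Delta\ge m/(2Q)$. By uniformity of the marginals, the probability above is at most $m/Q\le2\Delta$. The utility is then at most $\frac23(1-\Delta)(1+\Delta)\le\frac23$.

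Hence $\epsilon$-optimal prices enclose exactly one lattice point, and it is an atom. Each pricing query can be simulated by $2^{n'}$ exact CDF queries in the same batch. Lemma 6.1 now gives $e_{\mathsf P}(n,r)\ge a-1$.

In particular, $e_{\mathsf P}(n,r)\le c$ implies $n'\le((c+1)r)^r$, and so $r\ge(1-o(1))\ln n/\ln\ln n$. ∎

## 8 Open Problems

**Exact Exponents.** Theorem 3.1 confines $e(n,r)$ to an interval of length $6$, and Theorem 3.3 does not identify the base of the exponential decay of $e(n,r)-3$. We do not know the exact value even of $e(2,2)$. We also leave open the tradeoff on grids much finer than the accuracy.

**Revenue Maximization.** The lower bound of Theorem 7.1 uses a piecewise linear objective. It remains open whether revenue, which is linear in the prices, can be optimized with fewer batches, and whether the $\Omega(\log\log(1/\epsilon))$ bound extends to bilateral trade.

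## References

- [AS94] R. Agrawal, R. Srikant. Fast algorithms for mining association rules. VLDB, 1994.
- [BMSS26] H. Black, A. Mazumdar, B. Saha, G. So. Query complexity of learning axis-aligned partitions. arXiv:2610.35495.
- [BRS11] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.
- [BS18] E. Balkanski, Y. Singer. The adaptive complexity of maximizing a submodular function. STOC, 2018.
- [CLM26a] M. Castiglioni, A. Lunghi, A. Marchesi. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868.
- [CLM26b] M. Castiglioni, A. Lunghi, A. Marchesi. Breaking the $T^{3/4}$ barrier for regret minimization with bi-dimensional CDFs. arXiv:2607.20258.
- [CLM26c] M. Castiglioni, A. Lunghi, A. Marchesi. Optimal regret for profit maximization in bilateral trade. arXiv:2611.09558.
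- [Col88] R. Cole. Parallel merge sort. SIAM Journal on Computing, 1988.
- [Jof74] A. Joffe. On a set of almost deterministic $k$-independent random variables. Annals of Probability, 1974.
- [KL03] R. Kleinberg, T. Leighton. The value of knowing a demand curve: Bounds on regret for online posted-price auctions. FOCS, 2003.
- [KUW88] R. Karp, E. Upfal, A. Wigderson. The complexity of parallel search. Journal of Computer and System Sciences, 1988.
- [LS26] I. Lau, J. Scarlett. Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796.
- [PRCS16] V. Perchet, P. Rigollet, S. Chassang, E. Snowberg. Batched bandit problems. Annals of Statistics, 2016.
- [PSTW23] R. Paes Leme, B. Sivan, Y. Teng, P. Worah. Pricing query complexity of revenue maximization. SODA, 2023.
- [Rad92] T. Radzik. Newton's method for fractional combinatorial optimization. FOCS, 1992.
- [Smo63] S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. Doklady Akademii Nauk SSSR, 1963.

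## Appendix A: Omitted Proofs

*Proof of Lemma 2.1.* The binary expansion of $y_i+1$ writes $\{0,\dots,y_i\}$ as a disjoint union of dyadic intervals of distinct lengths. So $\{z\in\Omega:z\le y\}$ is a disjoint union of at most $S$ boxes. Summing their estimates and clipping to $[0,1]$ gives error at most $S\eta=1/K$. This proves part 1.

For part 2, inclusion–exclusion writes $\mu(R)$ as a signed sum of $2^n$ values $\mathbb P(Y\le y)$. Such a value is zero if $y$ has a negative coordinate. Otherwise it is the mean answer to the query with coordinates $\min\{y_i/K,1\}$. Query each of these points $s$ times and take the signed sum of the averages. By Hoeffding's inequality, the error exceeds $u$ with probability at most $2\exp(-2u^2s/2^n)$. It suffices to take $s=\lceil2^nu^{-2}\ln(2/\delta)\rceil$. ∎
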